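# On Model Selection Consistency of the Elastic Net When the True Model Is as Large as the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lasso selects at most $n$ of $p$ predictors, while the Elastic Net has no such limit. We ask whether the Elastic Net can therefore select a true model whose size $q$ is as large as the sample size $n$. For a standard Gaussian design with $p>q$ and $q/n$ bounded away from zero, we give necessary and sufficient conditions for sign consistency when both tuning parameters may depend on the data. For bounded coefficients of unequal magnitudes, the Elastic Net is sign consistent if and only if $|q-n|=o(n/\log n)$ and at most two predictors are irrelevant. With three irrelevant predictors and $q\ge n$, the probability that any choice of tuning parameters succeeds tends to zero, whatever the coefficients and the noise level. With two irrelevant predictors and equal magnitudes, consistency holds if and only if noise is present and $|q-n|=o(\sqrt n)$. With one irrelevant predictor and equal magnitudes, we find the limiting probability of success up to the sharp boundary $q=n+n/(2\log n)$. It is the probability that a Gaussian power series has a zero in an explicit interval.

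*Key words and phrases:* Elastic Net; Gaussian power series; Lasso; Model selection consistency; Persistence exponent; Saturation.

## 1. Introduction

The Lasso (Tibshirani (1996)) saturates: for predictors in general position it selects no more variables than there are observations. Removing this limit was one reason that Zou and Hastie (2005) introduced the Elastic Net. In this paper, we study whether the larger models that it can select include the true one.

Consider the linear model
$$Y=X\beta+\epsilon, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I)$, $\sigma\ge0$, is independent of $X$. The first $q$ coefficients, written $\beta_{(1)}$, are non-zero. The other $p-q\ge1$ are zero. Write $X_{(1)}$ for the first $q$ columns of $X$ and $Z_1,\dots,Z_{p-q}$ for the others. Up to a rescaling that does not affect signs, the Elastic Net estimate is
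$$\hat\beta(\lambda_1,\lambda_2)=\arg\min_b\ \|Y-Xb\|_2^2+\lambda_2\|b\|_2^2+\lambda_1\|b\|_1 . \tag{1.2}$$

Model selection by the Lasso ($\lambda_2=0$) is governed by the Irrepresentable Condition (Zhao and Yu (2006)). For the design in (1.1), Wainwright (2009) found the threshold $n\approx2q\log(p-q)$. For the Elastic Net, Yuan and Lin (2007) gave the corresponding condition for fixed $p$ and $q$. Jia and Yu (2010) named it the Elastic Irrepresentable Condition (EIC), and derived consistency from it under conditions in which $n$ grows faster than $q\log(p-q)$. Further sufficient conditions, for the Elastic Net and its generalizations, are in Bunea (2008), Hebiri and van de Geer (2011), and Zhu, Adjakossa, Lévy-Leduc, and Ternès (2021). Ke and Wang (2022) computed Hamming error phase diagrams for sparse signals and blockwise designs.

To our knowledge, none of this work decides what happens in (1.1) when $q\ge n$. Our question comes from Example 1 of Jia and Yu (2010). There the Elastic Net recovers a true model with $q=50$ and $p=52$ from $n=46$ observations, on a Gaussian design selected to satisfy EIC. Does this happen for typical designs as $n$ grows? How far can $q$ exceed $n$, and how many irrelevant predictors can there be? We show that it does happen, that the excess can be of order $n/\log n$, and that the two irrelevant predictors of that example cannot be increased to three.

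Section 2 states the main results. Section 3 compares them with the Lasso, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Model Selection Consistency

All limits are taken as $n\to\infty$, with $p$, $q$, and $\beta$ depending on $n$.

**Definition 1.** *Let $P_n$ be the probability that $\operatorname{sign}\hat\beta(\lambda_1,\lambda_2)=\operatorname{sign}\beta$ for some $\lambda_1,\lambda_2>0$. The Elastic Net is* ***Sign Consistent*** *if $P_n\to1$.*

This is the notion used by Jia and Yu (2010), in which the tuning parameters may depend on the data. It asks that the true model lie on the solution surface, and does not ask for a rule that finds it.

Let $A=X_{(1)}/\sqrt n$, $y=Y/\sqrt n$, $s=\operatorname{sign}\beta_{(1)}$, $\lambda=\lambda_1/(2n)$, and $\mu=\lambda_2/n$. Put
$$b=(A^TA+\mu I)^{-1}(A^Ty-\lambda s),\qquad r=y-Ab=(AA^T+\mu I)^{-1}(\mu y+\lambda As).$$
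The KKT conditions take the following form.

**Lemma 1** (Jia and Yu (2010), Lemma 1). *The estimate $\hat\beta(\lambda_1,\lambda_2)$ has the signs of $\beta$ if and only if*
$$\operatorname{sign}b=s, \tag{2.1}$$
$$|Z_j^Tr|\le\lambda\sqrt n,\qquad j=1,\dots,p-q. \tag{2.2}$$

When $\sigma=0$, (2.2) is EIC without its margin. Let $\bar\beta$ and $\tau$ be the mean and standard deviation of the magnitudes:
$$\bar\beta=\frac1q\sum_{i\le q}|\beta_i|,\qquad\tau^2=\frac1q\sum_{i\le q}(|\beta_i|-\bar\beta)^2 .$$
Our first result needs no assumption on signal or noise.

**Theorem 1.** *Suppose $\liminf q/n\ge1$, and let $\beta_{(1)}$ and $\sigma$ vary arbitrarily with $n$.*

(a) *If $\liminf\,(q-n)(\log n)/n>1/2$, then $P_n\to0$.*

(b) *If $p-q\ge3$, or if $p-q=2$ and $\sigma=\tau=0$, then $P_n\to0$.*

(c) *If $\lambda_1,\lambda_2$ are functions of $X_{(1)}$ and $Y$ alone, then $P(\operatorname{sign}\hat\beta(\lambda_1,\lambda_2)=\operatorname{sign}\beta)\to0$.*

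By (c), deterministic tuning always fails. Tuning that uses all of the data can nevertheless succeed. For the remaining theorems, assume that
$$\sigma\text{ is fixed},\qquad 0<c_1\le|\beta_i|\le c_2<\infty\quad(i\le q), \tag{2.3}$$
where $c_1$ and $c_2$ are constants.

**Theorem 2.** *Suppose (2.3) holds and $\liminf q/n>0$.*

(a) *If $p-q=1$, the Elastic Net is sign consistent if and only if $|q-n|=o(n/\log n)$.*

(b) *If $p-q=2$ and $\liminf\tau>0$, it is sign consistent if and only if $|q-n|=o(n/\log n)$.*

(c) *If $p-q=2$ and $\tau=0$, it is sign consistent if and only if $\sigma>0$ and $|q-n|=o(\sqrt n)$.*

(d) *If $p-q\ge3$, it is not sign consistent.*

The transition in (a) can be described exactly. Let
$$f(\zeta)=\sum_{i\ge0}N_i\zeta^i,\qquad|\zeta|<1,$$
where the $N_i$ are i.i.d. $N(0,1)$.

**Theorem 3.** *Suppose (2.3) holds, $p-q=1$, $\tau=0$, and $q-n\ge n^{\vartheta}$ for a fixed $\vartheta>1/2$. Let $c_n=(q-n)(\log n)/n$.*

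(a) *If $c_n\to c\in(0,1/2)$, then*
$$P_n\to P\big(f\text{ has a zero in }[0,\sqrt{1-2c}\,]\big).$$

(b) *If $c_n\to0$, then $1-P_n=c_n^{3/16+o(1)}$.*

The limit in (a) is positive, so the constant $1/2$ in Theorem 1 is sharp. Proofs of Theorems 1–3 are in the Appendix.

Informally, the mechanism is as follows. When $q$ is close to $n$, (2.1) confines $\sqrt\mu$ to order $1/\log n$ or less. In that range the standard deviation of $Z_j^Tr$ is much larger than $\lambda\sqrt n$, so each inequality in (2.2) is essentially the equation $Z_j^Tr=0$. Two tuning parameters can solve two such equations, but not three. The singular values of $A$ reach down to order $(|q-n|+1)/n$, and each scale between that level and $1/\log n$ gives a fresh chance of a solution. Consistency requires the number of usable scales to diverge. If $\tau=0$, then $\beta_{(1)}$ is parallel to $s$, and only the noise gives $r$ a second degree of freedom.

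Gaussian power series also describe outliers of non-Hermitian random matrices (Tao (2013); Bordenave and Capitaine (2016)). The number $3/16$ is the persistence exponent behind random polynomials without real zeros. That problem was studied by Dembo, Poonen, Shao, and Zeitouni (2002), and the exponent was evaluated by Poplavskyi and Schehr (2018) and FitzGerald, Tribe, and Zaboronski (2022).

## 3. Comparison with Lasso

The Lasso is inconsistent throughout the range of Theorem 2, even with data-dependent tuning. This follows by conditioning on the relevant predictors, as in Wainwright (2009).

**Proposition 1.** *Let $P_n^L$ be the probability that the Lasso has the signs of $\beta$ for some $\lambda_1>0$. If $q>n$, then $P_n^L=0$. If $q\le n$ and $q/n\to\gamma_*\in(0,1]$, then $\limsup P_n^L\le\Phi(\sqrt{1/\gamma_*-1})$, where $\Phi$ is the standard normal distribution function.*

*Proof.* The KKT conditions put $s$ in the row space of $A$, which has probability zero if $q>n$. If $q\le n$, let $\Pi$ project onto the orthogonal complement of the columns of $A$. Recovery requires
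$$\left|\frac{Z_1^TA(A^TA)^{-1}s}{\sqrt n}+\frac{Z_1^T\Pi\epsilon}{\lambda n}\right|\le1 .$$
Given $A$ and $\epsilon$, the two terms are independent centered normals. The conditional variance of the first is distributed as $q/\chi^2_{n-q+1}$. If the first exceeds $1$ in absolute value and the second does not have the opposite sign, then every $\lambda$ fails. □

At $q=n$, then, the Lasso succeeds with probability at most $1/2+o(1)$, while the Elastic Net can be consistent. This advantage is not monotone in the sample size.

**Corollary 1.** *Under (2.3) with $p=q+1$, the Elastic Net is sign consistent when $n=q$, but not when $n=2q$.*

*Proof.* Apply Theorem 2(a). □

## 4. Examples

**Example 1.** Take $q=n+4$, $p=n+6$, all non-zero coefficients equal to $1$, and $\sigma=0.04$. At $n=46$ these are the parameters of Example 1 of Jia and Yu (2010). By Theorem 2(c), $P_n\to1$. By Theorem 1(b), $P_n\to0$ if we add one more irrelevant predictor, and also if we remove the noise.

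**Example 2.** Take $q=n+\lfloor n^{3/4}\rfloor$, with non-zero coefficients equal to $1$. If $p=q+1$, then $1-P_n=n^{-3/64+o(1)}$, so convergence is very slow. If $p=q+2$, consistency fails. It is restored by changing half of the non-zero coefficients to $2$.

**Example 3.** Take $q=n+\lfloor3n/(8\log n)\rfloor$ and $p=q+1$, with non-zero coefficients equal to $1$. Then $P_n$ tends to the probability that $f$ vanishes somewhere in $[0,1/2]$. This is at least $P(f(0)f(1/2)<0)=1/6$. It is at most the expected number of zeros, $(\log3)/(2\pi)<0.175$.

## 5. Conclusion

For independent Gaussian predictors, the Elastic Net can consistently select a true model that is larger than the sample. It can do so only when the excess is $o(n/\log n)$, at most two predictors are irrelevant, and the tuning depends on the irrelevant columns. When $p-q$ is large, freedom from saturation therefore does not lead to exact selection. Our proofs use rotation invariance and do not cover correlated designs, where the grouping effect may change the answer.

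## Appendix: Proofs

Throughout, $\liminf q/n>0$. We write $\beta$ for $\beta_{(1)}$, $\|\cdot\|$ for the Euclidean or operator norm, and $P_V$ for the projection onto $V$. Constants $C$ may change from line to line. "W.h.p." means with probability tending to one. When $|q-n|\ge\sqrt n$, the exceptional probabilities in the preliminaries and in Lemmas 3–5 are all $O(n^{-1/10})$.

**The limiting process.** Put $g(x)=\sqrt{1-\zeta^2}\,f(\zeta)$ with $\zeta=\tanh(x/2)$. This is a smooth stationary Gaussian process with covariance
$$\frac{\sqrt{(1-\zeta^2)(1-\zeta'^2)}}{1-\zeta\zeta'}=\operatorname{sech}\frac{x-x'}2 .$$
Its $C^1$ norm on a unit interval has Gaussian tails, and almost surely it has no double zero. Independent copies are jointly mixing, since the covariance tends to zero. Its law has full support in $C[0,M]$, since polynomials in $\zeta$ are dense there. Finally, for any $\delta_M\to0$,
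$$P\Big(\inf_{[0,M]}g>\delta_M\Big)=e^{-(3/16+o(1))M},\qquad M\to\infty. \tag{1}$$
Lemma 1.1 of Dembo and Mukherjee (2015) shows that the exponent exists and does not depend on $\delta_M$. Its value follows from $P(f\text{ has no zero in }[-1+2\delta,1-2\delta])\sim C\delta^{3/8}$ (FitzGerald, Tribe, and Zaboronski (2022), Section 3.1).

**A decomposition.** Choose orthonormal $w_1=s/\sqrt q$ and $w_2$ with $\beta=\sqrt q(\bar\beta w_1+\tau w_2)$, and let $E$ be their span. Put
$$\xi_1=Aw_1,\qquad\xi_2=Aw_2,\qquad\epsilon/\sqrt n=\sigma\xi_0,\qquad H=AP_{E^\perp}A^T .$$
The vectors $\xi_0,\xi_1,\xi_2$ are i.i.d. $N(0,I/n)$ and independent of $H$; if $\sigma=0$, $\xi_0$ is auxiliary. W.h.p. their Gram matrix is $I+O(n^{-1/4})$. Let $W$ be their span.

Let $\gamma=(q-2)/n$ and $\zeta_0=\min(\gamma^{1/2},\gamma^{-1/2})$. We use the usual Marchenko–Pastur change of variable
$$\mu=(\sqrt\gamma-\zeta)(1-\sqrt\gamma\zeta)/\zeta,$$
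a decreasing bijection from $\zeta\in(0,\zeta_0)$ to $\mu\in(0,\infty)$. Set $u=1-\zeta$, $u_0=1-\zeta_0$, $x=\log\frac{1+\zeta}{1-\zeta}$, and
$$m=\frac{\zeta}{\sqrt\gamma-\zeta},\qquad a=\frac1{1+m}=1-\frac\zeta{\sqrt\gamma},\qquad\psi(\zeta)=\frac{\gamma a^2}{1-\zeta^2},\qquad T=T_\zeta=\frac{(H+\mu I)^{-1}}m .$$
Direct calculation gives
$$\mu m=1-\sqrt\gamma\zeta,\qquad\mu+(1-\sqrt\gamma)^2=\frac{\sqrt\gamma u^2}\zeta,\qquad(\sqrt\gamma-\zeta)^2+\mu=\frac{1-\zeta^2}m . \tag{2}$$
We always have $a\le2u$. We have $a\ge u/2$ if $\gamma\ge1$ or $u\ge2u_0$. Call $\zeta$ *regular* if $u\ge n^{-2/3}$. Call it *proper* if, in addition, $a\ge u/2$ and $\sqrt\gamma\zeta\ge1/2$.

For a standard Gaussian $M\times N$ matrix with $M\ge N$, Theorem 1.1 of Rudelson and Vershynin (2009) gives
$$P\big(s_{\min}\le t(\sqrt M-\sqrt{N-1})\big)\le(Ct)^{M-N+1}+e^{-M/C}.$$
Take $t=1/\log n$, and recall that $s_{\max}\le3\sqrt M$ w.h.p. It follows that w.h.p. the non-zero eigenvalues of $H$ are at least $(1-\sqrt\gamma)^2/\log^2n$. Also, for both $H$ and $A^TA$, any two non-zero eigenvalues have ratio at most $n^3$. We work on this event.

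**Lemma 2.** *Let $Q\succeq0$ have non-zero eigenvalues with ratios at most $n^3$. Let $V$ be a subspace of dimension $\nu\le2$ with $\dim P_{\ker Q}V\le1$. For $\eta<1/2$, the unit vectors in $\bigcup_{\mu>0}(Q+\mu I)^{-1}V$ have an $\eta$-net of size at most $C\eta^{-\nu}\log(n/\eta)$.*

*Proof.* Let $\Lambda_-$ and $\Lambda_+$ be the extreme non-zero eigenvalues. Multiplying $\mu$ by a factor in $[1,1+\eta]$ changes $(Q+\mu I)^{-1}v$ by at most $\eta$ times its norm. The range $\eta\Lambda_-\le\mu\le\Lambda_+/\eta$ is therefore covered by $O(\eta^{-1}\log(n/\eta))$ spheres of dimension $\nu-1$. For larger $\mu$, the directions are within $O(\eta)$ of $V$. For smaller $\mu$, they are within $O(\eta)$ of $Q^+V+P_{\ker Q}V$, which has dimension at most $\nu+1$. □

We also use the following union bound. Suppose a set of vectors in $\mathbb R^n$ is independent of $Z_j$, has an $n^{-2}$-net of polynomial size, and has norms at most $\eta$, where $\eta\ge1/n$. Then w.h.p.
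$$\sup_v|Z_j^Tv|\le C\eta\sqrt{\log n}. \tag{3}$$

**Lemma 3.** *Let $\omega=n^{-1/11}$. W.h.p., for all regular $\zeta,\zeta'$ and all unit vectors $\xi,\xi'\in W$,*
$$\xi^TT_\zeta\xi'=\xi^T\xi'+O(\omega), \tag{4}$$
$$\sqrt{(1-\zeta^2)(1-\zeta'^2)}\ \xi^TT_\zeta T_{\zeta'}\xi'=\xi^T\xi'\operatorname{sech}\frac{x-x'}2+O(\omega). \tag{5}$$
*For $j\le\min(p-q,3)$ and $l=0,1,2$, there are processes $g_{jl}$ such that w.h.p., for all regular $\zeta$,*
$$\sqrt{1-\zeta^2}\,Z_j^TT_\zeta\xi_l=g_{jl}(x)+O(\omega). \tag{6}$$
*Given $(A,\xi_0)$, they are jointly Gaussian copies of $g$, independent for different $j$. W.h.p. their conditional cross-covariances at regular points are $O(\omega)$.*

In particular, on regular $x$-intervals whose lengths converge, the translated $g_{jl}$ converge in law, in the uniform norm, to independent copies of $g$. Tightness is automatic because their marginal laws are fixed.

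*Proof.* Let $\xi$ be a unit vector independent of $H$. Householder bidiagonalization (Silverstein (1985); Dumitriu and Edelman (2002)) gives an orthonormal basis with $e_1=\xi$ in which $H=BB^T$. Here $B$ is lower bidiagonal, with independent entries
$$B_{ii}=\chi_{q-1-i}/\sqrt n,\qquad B_{i+1,i}=-\chi_{n-i}/\sqrt n,\qquad i<\min(n,q-2).$$

Let $L=\lceil\log^2n/\max(u_0,n^{-2/3})\rceil$, so that $\zeta^L\le e^{-\log^2n}$ for regular $\zeta$. Define $d_1=1$ and
$$d_id_i'=B_{ii}/\sqrt\gamma,\qquad d_{i+1}d_i'=-B_{i+1,i},\qquad i\le L .$$
The increments $\log(d_{i+1}/d_i)$ are independent with variances $O(1/n)$. Their means are
$$O\big(n^{-1}+i\,|n^{-1}-(q-2)^{-1}|\big)=O\big((1+iu_0)/n\big).$$
By Kolmogorov's inequality and chi-square tail bounds, all $d_i$ and $d_i'$ are $1+O(n^{-1/10})$, outside an event of probability $O(n^{-2/15}\log^2n)$.

Let $D$ and $D'$ be diagonal with these entries, extended by ones. Let $v=(1,\zeta,\dots,\zeta^{L-1},0,\dots)^T$ and $\rho=\sqrt\gamma-\zeta$. Entry by entry,
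$$B^TD^{-1}v=\rho D'v+\zeta^Ld_L'e_L,\qquad\rho BD'^{-1}v+\mu Dv=(e_1-\zeta^Ld_{L+1}e_{L+1})/m .$$
Hence
$$D^{-1}v-Te_1=\Delta+\zeta^L\{d_L'(H+\mu I)^{-1}Be_L-d_{L+1}Te_{L+1}\}, \tag{7}$$
where $\Delta=(H+\mu I)^{-1}(B\Delta_1+\mu\Delta_2)$, $\Delta_1=\rho(D'-D'^{-1})v$, and $\Delta_2=(D^{-1}-D)v$.

The eigenvalue bound and (2) give $\|(H+\mu I)^{-1}B\|\le(\log n)/u$ and $\|T\|\le2(\log^2n)/u$. For the latter, use $\|T\|\le1/(\mu m)$ if $\gamma\le1$, and $\|T\|\le a(\log^2n)/u^2$ if $\gamma>1$. The last term of (7) therefore has norm $O(1/n)$. Since $H+\mu I=[B,\sqrt\mu I][B,\sqrt\mu I]^T$, the last identity in (2) gives
$$\Delta^TT^{-1}\Delta\le m(\|\Delta_1\|^2+\mu\|\Delta_2\|^2)\le Cn^{-1/5}.$$
Thus $(e_1^T\Delta)^2\le Cn^{-1/5}e_1^TTe_1$ and $\|\Delta\|^2\le Cn^{-1/5}\|T\|$. By (7),
$$e_1^TTe_1=1+O(n^{-1/10}),\qquad\sqrt{1-\zeta^2}\,\|Te_1-v\|=O(n^{-1/10}\log n). \tag{8}$$
This proves (4) and (5) for $\xi'=\xi$. Both forms are symmetric, so polarization over an orthonormal basis of $W$ gives the general case.

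For (6), take $\xi=\xi_l/\|\xi_l\|$. Build $g_{jl}$ from the power series whose first $L$ coefficients are the first $L$ coordinates of $Z_j$ in the above basis, and whose other coefficients are new independent normals. The tail of this series is w.h.p. $O(1/n)$, uniformly over regular $\zeta$. By Lemma 2, the vectors $\sqrt{1-\zeta^2}(Te_1-v)$ have an $n^{-2}$-net of polynomial size. Also $\sup|g_{jl}|=O(\sqrt{\log n})$ w.h.p., because the regular $x$-range has length $O(\log n)$. So (3) and (8) give (6). The cross-covariances follow from (5) and (8). □

Write $b=b_E+b_\perp$, with $b_E=P_Eb$. Put $t=\lambda/\mu$ and
$$\alpha=(\alpha_0,\alpha_1,\alpha_2)=\big(\sigma,\ a\sqrt q(\bar\beta+t),\ a\sqrt q\,\tau\big),\qquad F_j=\sum_{l=0}^2\frac{\alpha_l}{\|\alpha\|}\,g_{jl}(x).$$

**Lemma 4.** *W.h.p. the following hold uniformly in $\lambda$, $\zeta$, and $\zeta_1$.*

(i) *For regular $\zeta$ and $j\le\min(p-q,3)$,*
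$$\frac{\sqrt{1-\zeta^2}}{\mu m\|\alpha\|}Z_j^Tr=F_j+O(n^{-1/12}). \tag{9}$$
*If (2.1) and (2.2) also hold, then*
$$|F_j|\le C(\sqrt u+n^{-1/12}). \tag{10}$$

(ii) *For proper $\zeta$, $\|b-\beta\|^2\le(1+o(1))\|\alpha\|^2/(1-\zeta^2)$.*

(iii) *If (2.1) holds at some $\zeta\ge\zeta_1$ with $\zeta_1$ regular, then $\lambda\sqrt n\le C\sqrt{1-\zeta_1}\,\|r\|$.*

(iv) *If (2.1) holds at some $\zeta\le\zeta_1$ with $\zeta_1$ proper, then $\|b_\perp\|^2\ge(1-o(1))\psi(\zeta_1)\|b_E\|^2$.*

*Proof.* Write $\beta-b_E=h_1w_1+h_2w_2$ and $\xi=y-Ab_E=\sigma\xi_0+h_1\xi_1+h_2\xi_2$. Splitting $A^Tr=\lambda s+\mu b$ along $E$ and $E^\perp$ gives
$$r=\mu mT\xi,\qquad\mu^2\|b_\perp\|^2=r^THr,\qquad P_EA^Tr=\lambda s+\mu b_E. \tag{11}$$
Under (2.1), $s^Tb_E=\|b\|_1>0$, so
$$\max(\lambda\sqrt q,\ \mu\|b_E\|)\le\|P_EA^Tr\|\le(1+o(1))\|P_Wr\|. \tag{12}$$

For regular $\zeta$, (4) and the last equation of (11) give
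$$(1+m)h_l=w_l^T(\beta+ts)+mO(\omega)\|\xi\|.$$
Hence $h_l=\alpha_l+O(\omega)\|\alpha\|$ and $\|\xi\|=(1+O(\omega))\|\alpha\|$. Now (9) follows from (6). By (4), $\|P_Wr\|\le C\mu m\|\alpha\|$, and (10) follows from (12).

By (2), (4), and (5), every $\xi'\in W$ satisfies
$$(T\xi')^TH(T\xi')=\frac{\xi'^TT\xi'}m-\mu\|T\xi'\|^2=\frac{\|\xi'\|^2}m\left\{\frac{\zeta(\sqrt\gamma-\zeta)}{1-\zeta^2}+O(\omega)\right\},$$
where we used $\mu m\le1-\zeta^2$. For proper $\zeta$, the fraction in braces is at least $1/8$, so
$$(T\xi')^TH(T\xi')=(1+o(1))\psi(\zeta)\|\xi'\|^2. \tag{13}$$
Then $\|b_\perp\|^2=(1+o(1))\zeta^2\|\alpha\|^2/(1-\zeta^2)$. Adding $h_1^2+h_2^2$ gives (ii).

For every $\mu>0$ we have $(H+\mu I)r\in W$. So $r$ minimizes $r^THr+\mu\|r\|^2$ among vectors with the same projection on $W$. Let $r_1$ be the minimizer with this projection when $\mu$ is replaced by $\mu_1=\mu(\zeta_1)$. Then $r_1=T_{\zeta_1}\xi'$ for some $\xi'\in W$, and $\|\xi'\|=(1+o(1))\|P_Wr\|$ by (4). Comparing the two minimizations gives $\|r\|\ge\|r_1\|$ if $\mu\le\mu_1$, and $r^THr\ge r_1^THr_1$ if $\mu\ge\mu_1$. Now (iii) follows from (5) and (12), and (iv) from (11)–(13). □

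The next two lemmas give a necessary and a sufficient condition for (2.1).

**Lemma 5.** *Fix $\kappa>0$. W.h.p., every $(\lambda,\mu)$ satisfying (2.1) has $2\|b_\perp\|^2\log q\le(1+\kappa)\|b_E\|^2$.*

*Proof.* Let $O$ be an independent Haar orthogonal map of $E^\perp$, acting as the identity on $E$. Replacing $A$ by $AO^T$ preserves the law of the data and replaces $b$ by $Ob$. Condition on $(A,y)$. By Lemma 2, with $Q=A^TA$ and $V=\operatorname{span}(A^Ty,s)$, the directions of $b$ have a $q^{-1}$-net of size $O(q^3)$. If the assertion fails, some net point $b'$ satisfies
$$2\|b_\perp'\|^2\log q\ge(1+\kappa/2)\|b_E'\|^2,\qquad s_i(Ob')_i\ge-1/q\ \text{ for all }i .$$

Fix a unit vector $b'$ with the first property, so that $\|b'_\perp\|^2\ge1/(1+2\log q)$. By Markov's inequality, a fraction of the indices that is bounded away from zero satisfies both $(b_E')_i^2\le(1+\kappa/4)\|b_E'\|^2/q$ and $(P_E)_{ii}\le q^{-1/2}$.

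Represent $Ob'_\perp$ as $\|b'_\perp\|P_{E^\perp}N/\|P_{E^\perp}N\|$, with $N\sim N(0,I_q)$. Outside an event of probability $2e^{-\sqrt q/2}$, we have $\|P_EN\|\le q^{1/4}$ and $\|N\|\le\sqrt q+q^{1/4}$. The second property then forces $-s_iN_i\le\sqrt{(2-\kappa')\log q}$ at all the chosen indices, for some $\kappa'>0$. This has probability at most $\exp(-q^{\kappa''})$ for some $\kappa''>0$. A union bound over the net finishes the proof. □

Lemmas 4(iv) and 5 show that, for fixed $\kappa>0$, w.h.p.
$$\text{(2.1) implies }\zeta>\zeta_1\text{ for every proper }\zeta_1\text{ with }2\psi(\zeta_1)\log q\ge1+\kappa. \tag{14}$$
At proper points $\psi\ge\gamma u/8$. So if $\gamma\to1$, then w.h.p.
$$\text{(2.1) implies }u<u_1:=\max(2u_0,\ 5/\log n), \tag{15}$$
and $u_1\to0$.

**Lemma 6.** *Let $E'\subset\mathbb R^q$ be a subspace of dimension at most two on which $\|w\|_\infty\le C\|w\|/\sqrt q$. Let $\Theta$ be a deterministic set of positive pairs $(\mu,t)$ with $\beta+ts\in E'$. Suppose that, for a fixed $\kappa\in(0,1)$, outside an event of probability $\pi_n$,*
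$$2\|b-\beta\|^2(\log q)/q\le(1-\kappa)\min_i\beta_i^2\quad\text{on }\Theta. \tag{16}$$
*Then*
$$P_n\ge P(\text{all }Z_j^Tr\text{ vanish at some point of }\Theta)-\pi_n-O(q^{-\kappa/2}).$$

*Proof.* We have
$$b-\beta=(A^TA+\mu I)^{-1}\{\sigma A^T\xi_0-\mu(\beta+ts)\},\qquad r=\mu(AA^T+\mu I)^{-1}\{\sigma\xi_0+A(\beta+ts)\}.$$
Replace $A$ by $AO^T$, where $O$ is Haar on $E'^\perp$ and the identity on $E'$. On $\Theta$, this leaves $r$ unchanged and rotates $b-\beta$ by $O$.

If the $Z_j^Tr$ have a common zero, choose the first point of a countable dense subset of $\Theta$ at which (2.2) holds strictly. This choice does not depend on $O$. By the spherical cap bound, outside probability $O(q^{-\kappa/2})$, at that point
$$\|O(b-\beta)\|_\infty\le\{C+\sqrt{(2+\kappa)\log q}\}\|b-\beta\|/\sqrt q<\min_i|\beta_i| .$$
So (2.1) holds there as well. □

### Proof of Theorem 1

**1. Parts (a) and (c).** In (a), all $\zeta_1$ close enough to $\zeta_0$ are proper, and $\psi(\zeta_1)\to\gamma-1$ as $\zeta_1\uparrow\zeta_0$. Since $\liminf2(\gamma-1)\log q>1$, (14) excludes every $\zeta$.

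For (b) and (c), we may now pass to subsequences and assume $\gamma\to1$. By (15) and Lemma 4(iii), success requires $r\ne0$ and $|Z_1^Tr|\le C\sqrt{u_1}\|r\|$. In (c), $r$ is independent of $Z_1$, so this has probability $O(\sqrt{u_1})\to0$.

For (b), use $k=3$ irrelevant predictors, or $k=2$ if $\sigma=\tau=0$.

**2. Non-regular $\zeta$.** Put $\eta=n^{-1/3}$. By Lemma 4(iii), success requires $|Z_j^Tr|\le C\eta\|r\|$ for $j\le k$. Apply Lemma 2 with $Q=AA^T$ and $V=\operatorname{span}(y,As)$, which has dimension at most $k-1$. The directions of $r$ have an $\eta$-net of size $O(\eta^{1-k}\log n)$.

Applying (3) to the differences between directions and their net points, we see that some net point $v$ must satisfy $\max_{j\le k}|Z_j^Tv|\le C\eta\sqrt{\log n}$. This has probability $O(\eta\log^{5/2}n)\to0$.

**3. Regular $\zeta$.** We first give a bound for one interval. Let $I$ be an interval of regular $x$ of length at most one. Let $\eta<1/2$ satisfy $\sqrt u+n^{-1/12}\le C\eta$ on $I$. Suppose the pairs $(x,\alpha/\|\alpha\|)$, for $x\in I$ and $t>0$, have an $\eta$-net of size $O(\eta^{1-k})$. Condition on $(A,\xi_0)$ in the event of Lemma 3.

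Outside probability $\eta$, the $C^1$ norms of the $g_{jl}$ on $I$ are $O(\sqrt{\log(1/\eta)})$. Then (10) forces $\max_{j\le k}|F_j|\le C\eta\sqrt{\log(1/\eta)}$ at a net point. At each net point, the $F_j$ are independent normals with variance $1+o(1)$. Hence
$$P(\text{(10) holds for all }j\le k\text{ at some }x\in I,\ t>0)\le C\eta\log^{k/2}(1/\eta)\le C\eta^{3/4}. \tag{17}$$

The required net exists. If $\sigma=\tau=0$, the direction of $\alpha$ is constant. Otherwise, the direction of $(\alpha_0,\alpha_2)$ is a monotone function of $x$ alone, so its graph over $I$ has bounded length. The direction of $\alpha$ involves just one more angle, and $O(\eta^{-2})$ points suffice.

By (15), only $x>\log(1/u_1)$ matters. Apply (17) to the regular parts of the intervals $[i,i+1]$, with $\eta=e^{-i/2}+n^{-1/12}$. There are $O(\log n)$ of them, and the bounds sum to $O(u_1^{3/8}+n^{-1/16}\log n)\to0$. □

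### Proof of Theorem 2

**"If" part.** Fix $M$, and let $x$ range over $\log(1/\bar u)+[0,M]$, so that $u\asymp\bar u$. Choose $\bar u$, $t$, and $E'$ as follows.

- In (a), take $\max(u_0,n^{-1/2})\ll\bar u\ll1/\log n$, $t=1$, and $E'=\operatorname{span}(\beta+s)$.
- In (b), take the same $\bar u$ and $E'=E$. Let $\theta=(\bar\beta+t)/\tau$ range over $[\theta_0,\theta_0+2]$, for a constant $\theta_0>\limsup\bar\beta/\tau$. Then $\alpha=\alpha_2(o(1),\theta,1)$.
- In (c), take $\max(u_0,n^{-2/3})\ll\bar u\ll n^{-1/2}$ and $E'=\operatorname{span}(s)$. Let $\theta=\alpha_1/\sigma$ range over $[\theta_0,\theta_0+2]$ with $\theta_0=1$. The corresponding $t$ is positive because $a\sqrt q\,\bar\beta\to0$. Then $\alpha=\sigma(1,\theta,0)$.

All these $\zeta$ are proper. Each $E'$ satisfies the hypothesis of Lemma 6, by (2.3) and, in (b), by $\liminf\tau>0$. By Lemma 4(ii), $\|b-\beta\|^2$ is $O(q\bar u)$ in (a) and (b), and $O(1/\bar u)$ in (c). Both bounds are $o(q/\log q)$, so (16) holds w.h.p. It remains to find a common zero of the $Z_j^Tr$.

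In (a), the direction of $\alpha$ is constant up to $o(1)$, so the left side of (9) converges in law to $g$. By ergodicity, the probability that $g$ takes both signs on $[0,M]$ tends to one as $M\to\infty$.

In (b) and (c), (9) shows that a positive multiple of $(Z_1^Tr,Z_2^Tr)$ converges in law, uniformly on $[0,M]\times[\theta_0,\theta_0+2]$, to
$$\Psi(x,\theta)=\theta G(x)+\tilde G(x).$$
Here the four coordinates of $G$ and $\tilde G$ are independent copies of $g$.

Consider the rectangle $[i,i+1]\times[\theta_0,\theta_0+2]$. Let $\mathcal A_i$ be the event that $\Psi_1$ is negative on its left edge and positive on its right edge, while $\Psi_2$ is negative on its bottom edge and positive on its top edge. This event is open in the uniform norm. It contains
$$G(x)=(x-i-\tfrac12,\ 1),\qquad\tilde G(x)=(0,\ -\theta_0-1),$$
so it has positive probability. By ergodicity, $P(\bigcup_{0\le i\le M-1}\mathcal A_i)\to1$ as $M\to\infty$. By the Poincaré–Miranda theorem, any continuous map with these boundary signs has a zero. Letting $n\to\infty$ and then $M\to\infty$ gives $P_n\to1$.

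**"Only if" part.** We first show that $|q-n|=o(n/\log n)$ is necessary for every $p-q\ge1$. If it fails, pass to a subsequence on which $|q-n|(\log n)/n$ is bounded away from zero and $\gamma$ has a limit in $(0,\infty]$.

A limit above $1$ is excluded by Theorem 1(a). Otherwise all $\zeta$ are regular, and (2.1) confines $x$ to an interval of bounded length. This is immediate if the limit is below $1$. If the limit is $1$, it follows from (15), since $u_1\le Cu_0$.

With probability bounded away from zero, $g_{10},g_{11},g_{12}$ all exceed any prescribed constant throughout that interval. Since $\alpha$ has non-negative entries, $F_1$ then exceeds that constant too, and (10) fails. Hence $P_n\not\to1$. Together with Theorem 1(b), this proves (a), (b), (d), and the case $\sigma=0$ of (c).

It remains to treat (c) when $\sigma>0$, $\gamma\to1$, and $|q-n|/\sqrt n$ is bounded away from zero. All $\zeta$ are then regular. Let $x_0=x(\zeta_0)$, and fix a large integer $M$. On $[x_0-M,x_0)$ we have $u\to0$ and $\alpha_2=0$. So (10) fails throughout this interval with probability at least $P(\inf_{[0,M]}g>0)^2-o(1)$.

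On $[x_0-i-1,x_0-i]$ with $i\ge M$, we have $a\asymp u\asymp e^iu_0$, so $\alpha_0/\alpha_1\le Ce^{-i}$. Thus (17) applies with $k=2$ and
$$\eta=e^{-i}+e^{-(x_0-i)/2}+n^{-1/12}.$$
The sum over the intervals allowed by (15) is at most $Ce^{-3M/4}+o(1)$, with $C$ independent of $M$. By (1),
$$\liminf(1-P_n)\ge e^{-(3/8+o(1))M}-Ce^{-3M/4},$$
which is positive for large $M$. □

### Proof of Theorem 3

Here $\gamma>1$, $u_0\sim c_n/(2\log n)$, and every $\zeta$ is regular. Also $\alpha_2=0$ and $\alpha_0/\alpha_1=O(n^{1/2-\vartheta})$, so $F_1=g_{11}(x)+o(1)$ uniformly. With $t=1/\log n$, Lemma 4(ii) gives, for $u=O(1/\log n)$,
$$2\|b-\beta\|^2(\log q)/q\le(1+o(1))\,2\psi(\zeta)\bar\beta^2\log q. \tag{18}$$
We apply Lemma 6 with this $t$ and $E'=\operatorname{span}(s)$.

**1. Part (a).** For $u=w/\log n$ with $w$ bounded, $a\sim u+u_0$, so
$$2\psi(\zeta)\log q=(w+c/2)^2/w+o(1).$$
The limit increases on $w\ge c/2$. It equals $1$ at $w_+=(1+z)^2/4$, where $z=\sqrt{1-2c}$. The $x$-length of the range $u_0<u<w_+/\log n$ tends to
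$$\ell=\log\frac{2w_+}c=\log\frac{1+z}{1-z}.$$

Fix a small $\delta>0$. By (14) and (10), success requires $|g_{11}|=o(1)$ somewhere on an interval of length $\ell+\delta$. By (18) and Lemma 6, a sign change of $Z_1^Tr$ on an interval of length $\ell-\delta$ suffices, up to an error $o(1)$ in probability. Therefore
$$P(g\text{ takes both signs on }[0,\ell-\delta])\le\liminf P_n\le\limsup P_n\le P(g\text{ has a zero in }[0,\ell+\delta]).$$
Almost surely $g$ has no double zero and no zero at $0$ or $\ell$. So as $\delta\to0$, both bounds tend to $P(g\text{ has a zero in }[0,\ell])$. Since $\tanh(\ell/2)=z$, this proves (a).

**2. Part (b).** By (15), success requires $u<5/\log n$. On $u\le1/(10\log n)$, (18) and $a\le2u$ give (16) with $\kappa=1/2$. Both ranges have $x$-length $\ell_n+O(1)$, where $\ell_n=\log(1/c_n)$. By (9), (10), and Lemma 6, there is a deterministic $\delta_n\to0$ such that
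$$P\Big(\inf_{[0,\ell_n+C]}g>\delta_n\Big)-O(n^{-1/10})\le1-P_n\le2P\Big(\inf_{[0,\ell_n-C]}g>-\delta_n\Big)+O(n^{-1/10}).$$
By (1), both probabilities are $c_n^{3/16+o(1)}$. The error terms are negligible, because $c_n^{3/16}\ge n^{-3/32}$ and $3/32<1/10$. □
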